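# BEST RESPONSE DYNAMICS FOR ZERO SUM GAMES WITH NONCONVEX PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best response dynamics that Barron, Goebel, and Jensen built from regularized envelopes of a zero sum payoff, allowing tied responses to be averaged. For every continuous payoff with a saddle point, on compact convex sets in finite dimensions, all trajectories converge uniformly to the convex hull of the saddle set. No convexity is required of the payoff or of the response sets. For Lipschitz quasiconcave-quasiconvex payoffs the duality gap is $O(e^{-\tau/3})$, and this order is optimal in the worst case. A counterexample shows that the unmodified dynamics can stay away from the saddle point of a smooth payoff that is strictly quasiconcave in one variable and strongly convex in the other.

## 1. INTRODUCTION

Barron, Goebel, and Jensen [2] studied best response dynamics for a zero sum payoff $U:X\times Y\to\mathbb R$ that need not be concave-convex. Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex. The classical dynamics are

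$$
\dot\xi+\xi\in\arg\max_{x\in X}U(x,\eta),\qquad \dot\eta+\eta\in\arg\min_{y\in Y}U(\xi,y).\tag{1.1}
$$

For continuous concave-convex $U$, Hofbauer and Sorin [8] proved that the duality gap

$$
G(x,y)=\max_{x'\in X}U(x',y)-\min_{y'\in Y}U(x,y')
$$

is $O(e^{-\tau})$ along solutions; see Harris [7] for matrix games. For quasiconcave-quasiconvex $U$, an example in [2] shows that ties among best responses can produce cycles. The remedy proposed there is to let the maximizer respond to $U_k^-$, an inf convolution of the convex envelope of $U$ in $y$. The minimizer responds to $U_k^+$, the corresponding sup convolution of the concave envelope in $x$.

The main theorem of [2], Theorem 2.12, assumes that $U$ is continuous, that it has a saddle value, and that the modified response sets are convex. It concludes that every almost cluster point of a trajectory is a saddle point. An almost cluster point is one in each neighborhood of which the trajectory spends infinite time. No rate is given. The convexity hypothesis is also more restrictive than it appears. Lemma 2.8 of [2] asserts it for all continuous quasiconcave-quasiconvex payoffs, but Example 1 below shows that this assertion is incorrect.

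Our purpose is to remove that hypothesis and to find the rate of convergence. We let a player use any convex combination of tied responses, which changes nothing when the response sets are convex. We assume only that $U$ is upper semicontinuous in $x$, is lower semicontinuous in $y$, and has a saddle point. Theorem 2.4 shows that the convex hull of the saddle set is stable and attracts all trajectories uniformly. It also gives an explicit bound, independent of $U$ and of the dimensions, on the distance to the convex hull of the $\varepsilon$-saddle points. The saddle set is itself convex under the hypotheses of [2], and for every quasiconcave-quasiconvex payoff. If such a payoff is Lipschitz, Theorem 2.5 gives $G=O(e^{-\tau/3})$.

We use the Lyapunov function of [2] and differentiate it as in [8]. The new point is that its decrease controls the square of the duality gap of the *original* game at each pair of responses. This estimate survives averaging over ties.

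Section 3 shows that the exponent $1/3$ cannot be improved in a bound uniform over Lipschitz quasiconcave-quasiconvex payoffs, even on a square. Section 4 shows that the failure of (1.1) is not merely a matter of ties. We exhibit a linear-fractional game with an attracting cycle. Nonconvergence persists under perturbations that make the best responses unique.

Two other lines of work are related. Danskin [5] proved convergence of fictitious play for arbitrary continuous zero sum games in mixed strategies, where the state is a pair of measures. Our state stays in $X\times Y$, and our conclusions concern pure saddle points. Ghosh [6] recently obtained many convergence results for unmodified best responses in concave games, along with attracting cycles in nonzero sum games. He also proves convergence for two players with scalar actions and continuous single valued responses. Our counterexample is zero sum, with two-dimensional strategy sets.

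## 2. CONVERGENCE TO THE SADDLE SET

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty, compact, and convex, with diameters $D_X$ and $D_Y$. The set $Z=X\times Y$ has diameter $D=(D_X^2+D_Y^2)^{1/2}$, which we take to be positive. We write $\operatorname{co}$ for the convex hull and $t_\pm=\max\{\pm t,0\}$. The standing assumption on $U:Z\to\mathbb R$ is that

$$
U(\cdot,y)\text{ is upper semicontinuous and }U(x,\cdot)\text{ is lower semicontinuous for all }x,y.\tag{2.1}
$$

Put

$$
A(y)=\max_{x\in X}U(x,y),\qquad B(x)=\min_{y\in Y}U(x,y).
$$

The gap $G(x,y)=A(y)-B(x)$ is nonnegative and lower semicontinuous. Hence $G_0=\min_ZG$ exists, and the sets $S_\varepsilon=\{G\le\varepsilon\}$ are compact. The saddle set is $S=S_0$. If it is nonempty, then the game has the value $w=\max B=\min A$, and

$$
S=X(U)\times Y(U),\qquad X(U)=\{B\ge w\},\quad Y(U)=\{A\le w\}.
$$

We recall the construction of [2]. The convex envelope of $U$ in $y$ is

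$$
U^-(x,y)=\inf\Big\{\sum_i\lambda_iU(x,y_i)\ \Big|\ y=\sum_i\lambda_iy_i\Big\},
$$

where the infimum runs over finite convex combinations of points of $Y$. By Carathéodory's theorem and compactness, $U^-(x,\cdot)$ is lower semicontinuous. The concave envelope $U^+$ in $x$ is defined symmetrically. For a fixed $k>0$ set

$$
\begin{aligned}
U_k^-(x,y)&=\min_{y'\in Y}\Big\{U^-(x,y')+\frac k2|y'-y|^2\Big\},\\
U_k^+(x,y)&=\max_{x'\in X}\Big\{U^+(x',y)-\frac k2|x'-x|^2\Big\}.
\end{aligned}
$$

By [11, Theorem 2.26], $U_k^-(x,\cdot)$ is convex and continuously differentiable on $\mathbb R^m$. Its gradient is $k(y-\hat y)$, where $\hat y$ is the unique minimizer. The symmetric statement holds for $U_k^+(\cdot,y)$. Define

$$
\begin{aligned}
A_k(y)&=\max_{x\in X}U_k^-(x,y),& BR_1^-(y)&=\arg\max_{x\in X}U_k^-(x,y),\\
B_k(x)&=\min_{y\in Y}U_k^+(x,y),& BR_2^+(x)&=\arg\min_{y\in Y}U_k^+(x,y),
\end{aligned}
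$$

and $V(x,y)=A_k(y)-B_k(x)$.

**Lemma 2.1.** *The maps $BR_1^-$ and $BR_2^+$ have nonempty values and closed graphs. The functions $A_k$ and $-B_k$ are convex and Lipschitz. Moreover $A_k\ge\max B$, $B_k\le\min A$, and*

$$
-G_0\le V\le\min\{G,\ kD^2/2\}\quad\text{on }Z.\tag{2.2}
$$

*Proof.* The function $U_k^-(\cdot,y)$ is the infimum of the upper semicontinuous functions

$$
x\mapsto\sum_i\lambda_iU(x,y_i)+\frac k2\Big|\sum_i\lambda_iy_i-y\Big|^2,
$$

so it is upper semicontinuous. The functions $U_k^-(x,\cdot)$ are convex and $kD_Y$-Lipschitz on $Y$. Thus $U_k^-$ is jointly upper semicontinuous, the maximum defining $A_k$ is attained, and $A_k$ is convex and Lipschitz. The graph of $BR_1^-$ is described by $U_k^-(x,y)\ge A_k(y)$, so it is closed. The other player is treated in the same way.

The definitions give $B(x)\le U_k^-(x,y)\le U(x,y)\le U_k^+(x,y)\le A(y)$. Taking for $y'$ a minimizer of $U(x,\cdot)$ gives $U_k^-(x,y)\le B(x)+kD_Y^2/2$. Likewise $U_k^+(x,y)\ge A(y)-kD_X^2/2$. The remaining claims follow. $\square$

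The next lemma is a quantitative form of the contact property in [2, Lemma 2.4(8), (9)].

**Lemma 2.2.** *Let $(x,y)\in Z$, $p=\nabla_yU_k^-(x,y)$, and $q=\nabla_xU_k^+(x,y)$. For all $(x',y')\in Z$,*

$$
\begin{aligned}
U(x,y')&\ge U_k^-(x,y)+p\cdot(y'-y)+\frac{|p|^2}{2k},\\
U(x',y)&\le U_k^+(x,y)+q\cdot(x'-x)-\frac{|q|^2}{2k}.
\end{aligned}
$$

*Proof.* Optimality of $\hat y$ says that $p=k(y-\hat y)$ is a subgradient of $U^-(x,\cdot)$ at $\hat y$. Therefore

$$
U(x,y')\ge U^-(x,y')\ge U^-(x,\hat y)+p\cdot(y'-y)+p\cdot(y-\hat y).
$$

Now substitute $U^-(x,\hat y)=U_k^-(x,y)-|p|^2/(2k)$ and $p\cdot(y-\hat y)=|p|^2/k$. The second inequality is symmetric. $\square$

The dynamics we study are

$$
\dot\xi+\xi=\alpha\in\operatorname{co}BR_1^-(\eta),\qquad \dot\eta+\eta=\beta\in\operatorname{co}BR_2^+(\xi).\tag{2.3}
$$

A solution is an absolutely continuous curve $z=(\xi,\eta)$ in $Z$ that satisfies (2.3) almost everywhere. With $\zeta=(\alpha,\beta)$ we have

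$$
z(\tau)=e^{-\tau}z(0)+\int_0^\tau e^{s-\tau}\zeta(s)\,ds.\tag{2.4}
$$

We use two standard facts from [1, Sections 1.4 and 2.1]. Let $F$ be a set valued map from $Z$ to $Z$ with closed graph and nonempty convex values.

- **(E)** The inclusion $\dot z+z\in F(z)$ has a solution $z:[0,\infty)\to Z$ from every initial point.
- **(C)** Suppose $z_j:[0,T]\to Z$ are absolutely continuous and $(z_j,\dot z_j+z_j)$ lies almost everywhere within $\delta_j\to0$ of the graph of $F$. Then a subsequence converges uniformly to a solution.

Both apply to (2.3), by Lemma 2.1 and Carathéodory's theorem.

**Lemma 2.3.** *Let $z$ solve (2.3) and put $v(\tau)=V(z(\tau))$. For almost every $\tau$ the following holds. If $\alpha=\sum_i\lambda_ix_i$ and $\beta=\sum_j\mu_jy_j$ are convex combinations of points $x_i\in BR_1^-(\eta)$ and $y_j\in BR_2^+(\xi)$, then*

$$
\dot v+v\le-\frac1{2kD^2}\sum_{i,j}\lambda_i\mu_j\big(G(x_i,y_j)+v\big)_+^2.\tag{2.5}
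$$

*Proof.* Fix $\tau>0$ at which (2.3) holds and the Lipschitz functions $z$, $A_k(\eta)$, and $B_k(\xi)$ are differentiable. Put $p_i=\nabla_yU_k^-(x_i,\eta)$ and $q_j=\nabla_xU_k^+(\xi,y_j)$.

The function $s\mapsto A_k(\eta(s))-U_k^-(x_i,\eta(s))$ is nonnegative and vanishes at $\tau$, so its derivative there is zero. The same reasoning applies to $B_k$. Hence, for every $i$ and $j$,

$$
\frac d{d\tau}A_k(\eta)=p_i\cdot(\beta-\eta),\qquad \frac d{d\tau}B_k(\xi)=q_j\cdot(\alpha-\xi).\tag{2.6}
$$

Lemma 2.2, applied at $(x_i,\eta)$ and at $(\xi,y_j)$, gives

$$
A_k(\eta)+p_i\cdot(y_j-\eta)+\frac{|p_i|^2}{2k}\le U(x_i,y_j)\le B_k(\xi)+q_j\cdot(x_i-\xi)-\frac{|q_j|^2}{2k}.
$$

Multiply by $\lambda_i\mu_j$, sum, and use (2.6). We obtain

$$
\dot v+v\le-\frac1{2k}\sum_{i,j}\lambda_i\mu_j\big(|p_i|^2+|q_j|^2\big).\tag{2.7}
$$

Minimizing over $y'$ and maximizing over $x'$ in Lemma 2.2 also gives

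$$
B(x_i)\ge A_k(\eta)-D_Y|p_i|,\qquad A(y_j)\le B_k(\xi)+D_X|q_j|.
$$

By the Cauchy–Schwarz inequality, $G(x_i,y_j)+v\le D(|p_i|^2+|q_j|^2)^{1/2}$. Together with (2.7), this proves (2.5). $\square$

We now draw the consequences. By (2.5), $e^\tau v(\tau)$ is nonincreasing. Suppose that $v(T)\ge0$, so that $v\ge0$ on $[0,T]$. Let $f$ be any continuous convex function on $Z$ with $0\le f\le G^2$. Since $\zeta=\sum_{i,j}\lambda_i\mu_j(x_i,y_j)$, inequality (2.5) yields

$$
f(\zeta)\le-2kD^2(\dot v+v)\quad\text{a.e. on }[0,T].
$$

Multiplying by $e^\tau$, integrating, and using (2.2), we get

$$
\int_0^Te^\tau f(\zeta(\tau))\,d\tau\le2kD^2V(z(0))\le k^2D^4.\tag{2.8}
$$

Assume that $S\ne\emptyset$. Then $V\ge0$ by (2.2), so (2.8) holds for all $T$. For $\varepsilon>0$ let $d_\varepsilon$ be the distance to $\operatorname{co}S_\varepsilon$. The convex function $f=\varepsilon^2d_\varepsilon/D$ vanishes on $S_\varepsilon$ and is at most $\varepsilon^2$ on $Z$, so $f\le G^2$. Jensen's inequality in (2.4), followed by (2.8), gives

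$$
d_\varepsilon(z(\tau))\le e^{-\tau}\Big(d_\varepsilon(z(0))+\frac{2kD^3}{\varepsilon^2}V(z(0))\Big).\tag{2.9}
$$

The compact sets $S_\varepsilon$ decrease to $S$ as $\varepsilon\downarrow0$. Given $\delta>0$, we can therefore choose $\varepsilon$ so that $S_\varepsilon$, and with it $\operatorname{co}S_\varepsilon$, lies within $\delta$ of $\operatorname{co}S$. By (2.9) and (2.2), all solutions are within $2\delta$ of $\operatorname{co}S$ after a time that does not depend on the solution.

The function $V$ is continuous and convex, and $0\le V\le G$. It thus vanishes on $\operatorname{co}S$. So (2.9) also shows that a solution starting close enough to $\operatorname{co}S$ stays within $2\delta$ of it at all times.

Next let $(x,y)\in\operatorname{co}S$. From $V(x,y)=0$ and $A_k\ge w\ge B_k$ we get $A_k(y)=B_k(x)=w$. Every $x'\in X(U)$ satisfies $U_k^-(x',y)\ge B(x')=w$, so $X(U)\subset BR_1^-(y)$. Likewise $Y(U)\subset BR_2^+(x)$. Hence $(x,y)$ is a rest point of (2.3). By the convergence just proved, there are no other rest points.

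If the response sets are convex, such a rest point satisfies $x\in BR_1^-(y)$ and $y\in BR_2^+(x)$. Applying (2.5) to the constant solution, with one term in each combination, gives $G(x,y)=0$. In this case $S=\operatorname{co}S$.

Finally, suppose that $U$ is quasiconcave in $x$ and quasiconvex in $y$. Sion's theorem [13] states that, under (2.1), we then have $\max B=\min A$. Thus $S$ is automatically nonempty. It is convex because $A$ is quasiconvex and $B$ is quasiconcave.

This proves our main result.

**Theorem 2.4.** *Assume (2.1), and suppose that $U$ has a saddle point.*

(1) *Every solution of (2.3) satisfies, for all $\varepsilon>0$ and $\tau\ge0$,*

$$
\operatorname{dist}\big(z(\tau),\operatorname{co}S_\varepsilon\big)\le D\Big(1+\frac{k^2D^4}{\varepsilon^2}\Big)e^{-\tau}.
$$

(2) *The set of rest points of (2.3) is $\operatorname{co}S$. This set is Lyapunov stable, and $\operatorname{dist}(z(\tau),\operatorname{co}S)\to0$ uniformly over all solutions.*

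(3) *We have $\operatorname{co}S=S$ if the saddle point is unique, or if $U$ is quasiconcave-quasiconvex, or if $BR_1^-$ and $BR_2^+$ have convex values.*

Since every point of $\operatorname{co}S$ is a rest point, no smaller closed set attracts all solutions.

To obtain a rate for the gap, let $U$ be quasiconcave-quasiconvex and $L$-Lipschitz, with $L>0$. The convex set $\{B\ge w-\varepsilon\}\times\{A\le w+\varepsilon\}$ contains $S_\varepsilon$, so $G\le2\varepsilon$ on $\operatorname{co}S_\varepsilon$. Since $G$ is $2L$-Lipschitz, Theorem 2.4(1) gives

$$
G(z(\tau))\le2\varepsilon+2LD\Big(1+\frac{k^2D^4}{\varepsilon^2}\Big)e^{-\tau}.
$$

The choice $\varepsilon^3=Lk^2D^5e^{-\tau}$ proves the next theorem.

**Theorem 2.5.** *If $U$ is quasiconcave-quasiconvex and $L$-Lipschitz, then every solution of (2.3) satisfies*

$$
G(z(\tau))\le4(Lk^2D^5)^{1/3}e^{-\tau/3}+2LDe^{-\tau},\qquad\tau\ge0.
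$$

Uniform convergence passes to discrete time by the method of [3, 8]. The steps $\gamma_j=1/(j+1)$ below give fictitious play with the modified responses.

**Corollary 2.6.** *Assume (2.1) and $S\neq\emptyset$. Let $\gamma_j\in(0,1)$ satisfy $\gamma_j\to0$ and $\sum_j\gamma_j=\infty$. Suppose that $z_j=(x_j,y_j)\in Z$ and*

$$
z_{j+1}=(1-\gamma_j)z_j+\gamma_j\zeta_j,\qquad\zeta_j\in BR_1^-(y_j)\times BR_2^+(x_j),\qquad j\ge1.
$$

*Then $\operatorname{dist}(z_j,\operatorname{co}S)\to0$.*

*Proof.* Put $\tau_1=0$ and $\tau_{j+1}=\tau_j-\log(1-\gamma_j)$, so that $\tau_j\to\infty$. Starting from $z_1$, solve $\dot z+z=\zeta_j$ on $[\tau_j,\tau_{j+1}]$. Then $z(\tau_j)=z_j$, and $|z-z_j|\le\gamma_jD$ on that interval.

Suppose that $\operatorname{dist}(z_j,\operatorname{co}S)\ge\delta>0$ along a subsequence. Choose $T$ so that every solution of (2.3) is within $\delta/2$ of $\operatorname{co}S$ at time $T$. By (C), the curves $z(\tau_j-T+\cdot)$ converge on $[0,T]$, along a further subsequence, to a solution. Its endpoint contradicts the choice of $T$. $\square$

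*Remark 2.7.* The dynamics also detect the absence of a saddle point. If $G_0>0$, we may take $f=G_0^2$ in (2.8). It follows that $V(z(T))<0$ for every solution and every $T>\log(1+k^2D^4/G_0^2)$. When a saddle point exists, $V$ is never negative.

## 3. EXAMPLES

**Example 1.** The modified response sets of a continuous quasiconcave-quasiconvex payoff need not be convex. Let $X=[-1,1]$, $Y=[0,1]$, $k=2$, and

$$
U(x,y)=\min\{x_++2y,\ x_-+1\}.
$$

As a minimum of monotone functions of $x$, this payoff is quasiconcave in $x$. It is nondecreasing in $y$, hence quasiconvex in $y$. It is also concave in $y$, so its convex envelope is the chord

$$
U^-(x,y)=(1-y)x_++y(1+x_-).
$$

In particular $U^-(x,\frac12)=(1+|x|)/2$ is not quasiconcave.

Testing with $y'=0$ and $y'=1$ gives $U_2^-(x,1)\le1+\min\{x_+,x_-\}=1$. Direct minimization gives

$$
U_2^-(-1,1)=U_2^-(1,1)=1,\qquad U_2^-(0,1)=\tfrac34.
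$$

Thus $BR_1^-(1)$ contains $-1$ and $1$ but not $0$. This contradicts Lemmas 2.2(3) and 2.8 of [2]. The hypotheses of [2, Theorem 2.12] fail for this game, while Theorems 2.4 and 2.5 apply. Multiplying $U$ by $k/2$ gives an example for any $k>0$.

**Example 2.** We show that the order $e^{-\tau/3}$ in Theorem 2.5 is attained. Fix $T\ge72$ and set

$$
X=Y=[-1,3],\qquad k=1,\qquad T_1=T/3,\qquad\varepsilon=e^{-T_1}/128.
$$

The solution will pass through three stages, each lasting about $T/3$. In the first, both players stay far from the origin, which is a saddle point. In the second, the minimizer still stays far from it. The third is too short to bring $\eta$ below a fixed multiple of $\varepsilon$.

For $s,t\in[-3,1]$ define

$$
g(s,t)=\max_{r\ge s_+}r^2(t-r)_+,\qquad h(s,t)=g(s,t)-g(t,s).
$$

The maximum is attained at $r=\max\{0,s,2t/3\}$, so $h$ is Lipschitz. It is nonincreasing in $s$ and nondecreasing in $t$, and

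$$
-\tfrac4{27}s_+^3\le h(s,t)\le\tfrac4{27}t_+^3.\tag{3.1}
$$

For $u\in[0,1]$ we also have

$$
h(u,t)\ge u^2(t-u),\qquad h(s,u)\le u^2(u-s).\tag{3.2}
$$

Indeed, if $t\ge u$, then $g(t,u)=0$ and $g(u,t)\ge u^2(t-u)$. If $t<u$, then $g(u,t)=0$ and $g(t,u)\le u^2(u-t)$. The second inequality follows by antisymmetry.

Define

$$
U(x,y)=\begin{cases}
-xy,&-1\le y\le0,\\
x_-\min\{y,\varepsilon\}-\varepsilon x_+y,&0\le y\le1,\\
\varepsilon+h(x-2,y-2),&2\le y\le3,
\end{cases}
$$

and interpolate affinely in $y$ on $[1,2]$. Note that $U(x,1)=-\varepsilon x$. The function $U$ is Lipschitz, with a constant independent of $T$.

For each $y$, the function $U(\cdot,y)$ is monotone. For $x\le0$, the function $U(x,\cdot)$ is nondecreasing, since $U(x,1)\le\varepsilon=U(x,2)$. For $x\ge0$, it is nonincreasing on $[-1,1]$, affine on $[1,2]$, and nondecreasing on $[2,3]$. Hence $U$ is quasiconcave-quasiconvex.

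The origin is a saddle point with value $0$, so $A\ge0\ge B$. The bounds $B(x)\le U(x,-1)$ and $A(y)\ge U(\pm1,y)$ then give

$$
G(x,y)\ge\max\big\{x_-,\ y_-,\ \min\{y,\varepsilon\}\big\}.\tag{3.3}
$$

We may therefore use $f=x_-^2$ and $f=y_-^2$ in (2.8), where $k^2D^4=32^2$. By Cauchy–Schwarz, $\int_0^\tau e^s\alpha_-\,ds\le32e^{\tau/2}$, and the same holds for $\beta$. So every solution satisfies, for $0\le\sigma\le\tau$,

$$
e^\tau\xi(\tau)\ge e^\sigma\xi(\sigma)-32e^{\tau/2},\qquad e^\tau\eta(\tau)\ge e^\sigma\eta(\sigma)-32e^{\tau/2}.\tag{3.4}
$$

*First stage.* For $0\le\tau\le T_1$ define $u=u(\tau)\in(0,\frac12]$ and the trajectory by

$$
\frac{u^3}{1+2u}=\frac{e^{-\tau}}{16},\qquad\xi=\eta=2+\frac32u+u^2.
$$

Then $\xi=\eta\in[2,3]$ and $u^2\ge u^3\ge8\varepsilon$. Differentiation gives $(3+4u)\dot u=-u(1+2u)$, and hence

$$
\dot\xi+\xi=\dot\eta+\eta=2+u.
$$

We must check that $c=2+u$ is a response for both players. Put $d=2+\frac32u$. For all $x,y\in[-1,3]$,

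$$
\begin{aligned}
U(c,y)&\ge\varepsilon+u^2(y-c),&\qquad U(x,d)&\le\varepsilon+u^3/2,\\
U(x,c)&\le\varepsilon+u^2(c-x),& U(d,y)&\ge\varepsilon-u^3/2.
\end{aligned}
$$

The upper bounds follow from (3.1) and (3.2), as do the lower bounds when $y\ge2$. When $y\le1$, both $U(c,y)$ and $U(d,y)$ are at least $-3\varepsilon$, while both proposed lower bounds are at most $-3\varepsilon$. Interpolation covers $1\le y\le2$.

The affine bounds pass to the envelopes. Since $\eta-c=u/2+u^2$ and $\eta-d=u^2$, we obtain for every $x$

$$
U_1^-(c,\eta)\ge\varepsilon+u^2(\eta-c)-\frac{u^4}2=\varepsilon+\frac{u^3+u^4}2\ge U(x,d)+\frac{(\eta-d)^2}2\ge U_1^-(x,\eta).
$$

In the same way, for every $y$,

$$
U_1^+(\xi,c)\le\varepsilon-\frac{u^3+u^4}2\le U(d,y)-\frac{(\xi-d)^2}2\le U_1^+(\xi,y).
$$

So $(\xi,\eta)$ solves (2.3) on $[0,T_1]$. Continue it by any solution, using (E).

*Second stage.* Put $T_2=2T_1-\log1024$, which exceeds $T_1$. For $T_1\le\tau\le T_2$ we have $32e^{\tau/2}\le e^{T_1}$. Since $\xi(T_1)\ge2$, inequality (3.4) gives $\xi(\tau)\ge e^{T_1-\tau}\ge\varepsilon$.

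If $x\ge\varepsilon$ and $y<\frac12$, then

$$
U_1^+(x,1)\le-\varepsilon x+\frac{\varepsilon^2}2\le-\frac{\varepsilon x}2<U(x,y)\le U_1^+(x,y).
$$

Hence $\beta\ge\frac12$ almost everywhere on $[T_1,T_2]$, and so $\eta(T_2)\ge\frac12$.

*Third stage.* By (3.4) and $T_1\ge24$,

$$
\eta(T)\ge e^{-T_1}\big(2^{-11}-32e^{-T_1/2}\big)\ge2^{-12}e^{-T_1}.
$$

In view of (3.3), we have proved the following.

**Theorem 3.1.** *Let $X=Y=[-1,3]$ and $k=1$. There is a constant $L$ such that, for every $T\ge72$, some $L$-Lipschitz quasiconcave-quasiconvex payoff has a solution of (2.3) with*

$$
G(z(T))\ge2^{-12}e^{-T/3}.
$$

The payoff depends on $T$. Together with Theorem 2.5, this shows that the supremum of the gap at time $T$, over this class of games and all their solutions, is of exact order $e^{-T/3}$.

## 4. UNMODIFIED BEST RESPONSES CAN CYCLE IN A ZERO SUM GAME

We return to the classical dynamics (1.1). Let $X=Y$ be the probability simplex in $\mathbb R^3$, and put

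$$
W=\begin{pmatrix}2&-4&0\\1&1&0\\0&1&1\end{pmatrix},\qquad
R=\begin{pmatrix}2&-4&0\\12&12&0\\0&12&12\end{pmatrix},\qquad
U(x,y)=\frac{x^\top Ry}{x_1+12x_2+12x_3}.\tag{4.1}
$$

This is a ratio game of the kind considered by von Neumann [10]. It is linear in $y$, and it is linear-fractional, hence quasiconcave, in $x$. We follow its runs of pure responses through a return map, as is done for bimatrix games in [9, 12].

The payoff is a weighted average of the numbers $(Wy)_i$. So the maximizer's best responses are the mixtures of rows that maximize $(Wy)_i$. The minimizer's are the mixtures of columns that minimize $(R^\top x)_j$.

Among vectors with coordinate sum $1$, the entries of $R^\top x$, respectively of $Wy$, are all equal only at

$$
x^*=\tfrac1{11}(6,2,3),\qquad y^*=\tfrac1{11}(5,1,5).
$$

Thus $z^*=(x^*,y^*)$ is a saddle point. It is the only one, because the saddle set is a product and $x^*,y^*$ have full support. It also follows that the differences between entries of $R^\top x$, together with those of $Wy$, give affine coordinates on the affine hull of $Z$, centered at $z^*$.

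Use the time $t=e^\tau$, and define the scores $r=tW\eta$ and $s=tR^\top\xi$. Then

$$
dr/dt=W\beta,\qquad ds/dt=R^\top\alpha.\tag{4.2}
$$

Put $\rho_i=\max_lr_l-r_i$ and $\kappa_j=s_j-\min_ls_l$. The pure best responses correspond to the zero entries of $\rho$ and $\kappa$.

Let $\theta=(a,b,c)$ have positive entries, and start at $t=1$ from the first line of the table below. Each later line records the row and column played, the duration in $t$, and the values reached. All entries follow from (4.2).

| Play | Duration | $\rho$ | $\kappa$ |
|---|---|---|---|
| start | | $(0,\ 30a,\ 37a+5b+2c)$ | $(0,\ 0,\ 12b)$ |
| $(1,2)$ | $6a$ | $(0,\ 0,\ 7a+5b+2c)$ | $(36a,\ 0,\ 24a+12b)$ |
| $(2,2)$ | $2a+b$ | $(10a+5b,\ 0,\ 7a+5b+2c)$ | $(36a,\ 0,\ 0)$ |
| $(2,3)$ | $7a+5b+2c$ | $(10a+5b,\ 0,\ 0)$ | $(120a+60b+24c,\ 84a+60b+24c,\ 0)$ |
| $(3,3)$ | $10a+5b+2c$ | $(20a+10b+2c,\ 10a+5b+2c,\ 0)$ | $(0,\ 84a+60b+24c,\ 0)$ |
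| $(3,1)$ | $10a+5b+c$ | $(0,\ c,\ 0)$ | $(0,\ 204a+120b+36c,\ 120a+60b+12c)$ |
| $(1,1)$ | $34a+20b+6c$ | $(0,\ 34a+20b+7c,\ 68a+40b+12c)$ | $(0,\ 0,\ 52a+20b)$ |

This motion is forced. Between consecutive lines both best responses are unique. At each line exactly one player has a tie, between two pure strategies. The opponent's response is unique and remains so for a short time. By (4.2), the incoming strategy gains strictly on the outgoing one during that time, whatever the tied player does. The tie is therefore broken at once.

The first line defines an affine parametrization $\theta\mapsto\phi(\theta)$ of the hyperplane $H$ on which columns 1 and 2 tie, with $\phi(0)=z^*$. In particular $\phi(\theta)\in Z$ for small $\theta$. The last line has the form of the first with $\theta$ replaced by $M\theta$, and the total duration is $\ell\cdot\theta$, where

$$
M=\frac1{60}\begin{pmatrix}68&40&14\\260&100&0\\132&210&101\end{pmatrix},\qquad\ell=(69,36,11).
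$$

After $j$ rounds, a solution starting at $\phi(\theta)\in Z$, with $\theta$ positive, is thus at $\phi(\theta_j)$, where

$$
\theta_j=\frac{M^j\theta}{1+\sum_{i=0}^{j-1}\ell\cdot M^i\theta}.
$$

The matrix $M$ is nonnegative, $M^2$ is positive, and all row sums of $M$ exceed $2$. By the Perron–Frobenius theorem, $M$ has a simple, strictly dominant eigenvalue $\lambda>2$, with positive left and right eigenvectors. If $\omega$ is the right eigenvector, then

$$
\theta_j\to\theta^*=\frac{(\lambda-1)\,\omega}{\ell\cdot\omega},
$$

uniformly for $\theta$ in compact subsets of the open positive orthant. Since $Z$ is closed, $\phi(\theta^*)\in Z$. The solution through this point is a periodic orbit $\Gamma$, of period $P=\log\lambda$ in the time $\tau$. It avoids $z^*$, because $\rho\ne0$ along it.

We next check that $\Gamma$ attracts a full neighborhood. Let $K$ be a compact neighborhood of $\theta^*$ in the open orthant. The solution from any $z_0\in\Gamma$ is unique. It reaches $\phi(\theta^*)$ at a time in $(0,P]$, and there it passes strictly from one side of $H$ to the other. By (C), solutions starting near $z_0$ stay close to it on $[0,2P]$. They therefore meet $\phi(K)$ by time $2P$.

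By compactness, the same holds for all solutions starting in

$$
N=\{z\in Z\mid\operatorname{dist}(z,\Gamma)\le\delta\},
$$

for some $\delta>0$. We choose $\delta$ so small that $z^*\notin N$. The arc traced in one round, and its duration, depend continuously on $\theta$. Hence solutions from $N$ converge to $\Gamma$ uniformly. Fix $T>0$ so that all of them lie within $\delta/2$ of $\Gamma$ for $\tau\ge T$.

Finally we perturb the game, using the usual argument for the persistence of attractors (compare [4]). Let $U_1$ and $U_2$ be continuous and uniformly within $\sigma$ of $U$, and consider

$$
\dot\xi+\xi\in\operatorname{co}\arg\max_{x\in X}U_1(x,\eta),\qquad\dot\eta+\eta\in\operatorname{co}\arg\min_{y\in Y}U_2(\xi,y).\tag{4.3}
$$

Since $U$ is quasiconcave-quasiconvex, the responses $(\alpha,\beta)$ in (4.3) satisfy

$$
U(\alpha,\eta)\ge A(\eta)-2\sigma,\qquad U(\xi,\beta)\le B(\xi)+2\sigma.
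$$

As $\sigma\downarrow0$, the compact subsets of $Z\times Z$ defined by these inequalities decrease to the graph of the response map in (1.1). By (C), if $\sigma$ is small enough, every solution of (4.3) starting in $N$ lies in $N$ throughout $[T,2T]$. Restarting at $T,2T,\dots$ shows that it lies in $N$ for all $\tau\ge T$. We have proved the following.

**Theorem 4.1.** *For the payoff (4.1), the dynamics (1.1) have a periodic orbit that uniformly attracts a compact neighborhood $N$ of itself in $Z$. The unique saddle point lies outside $N$. Moreover, there are $\sigma,T>0$ with the following property. If $U_1,U_2$ are continuous and uniformly within $\sigma$ of $U$, then every solution of (4.3) starting in $N$ lies in $N$ for all $\tau\ge T$.*

**Corollary 4.2.** *There is a smooth rational payoff on the product of two triangles, strictly quasiconcave in $x$ and strongly convex in $y$, with the following property. For a nonempty open set of initial points, no solution of (1.1) has the saddle point as a cluster point.*

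*Proof.* For $\mu>0$ put

$$
U_\mu(x,y)=\frac{x^\top Ry-\mu|x|^2}{x_1+12x_2+12x_3}+\mu|y|^2.
$$

This function is strongly convex in $y$. It is strictly quasiconcave in $x$, because the numerator is strictly concave and the denominator is positive and affine. Its best responses and its saddle point are therefore unique.

As $\mu\to0$ we have $U_\mu\to U$ uniformly, so the saddle point of $U_\mu$ tends to $z^*$. For small $\mu$ it lies outside $N$, and Theorem 4.1 applies with both players using $U_\mu$. $\square$

*Remark 4.3.* The envelopes cannot be omitted from (2.3). If the inf and sup convolutions are applied directly to the payoff (4.1), they converge uniformly to it as $k\to\infty$. By Theorem 4.1, the resulting dynamics fail to converge for all large $k$. With the envelopes, Theorem 2.4 gives convergence to $z^*$ for every $k>0$.
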